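# Sharp Bounds on the Number of Links for Robust Learning of Any-to-Any Path Loss Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid methods for any-to-any (A2A) path loss maps assume that the window of each link lies within distance $r$ of a nominal model. On a square map with $P$ pixels and an exact model, $O(P)$ measurements determine all $T=P(P-1)/2$ links. We ask how many measurements are needed to predict every link, in the worst case, to within a large constant times the model error. The wavelength is fixed and at most one pixel, and $P$ grows. For the normalized elliptical window and $0<r\le1$, the answer is $\Theta(\min\{P^2,P^{3/2}r^{-8}\})$. It is $(1-o(1))T$ if $r=o(P^{-1/16})$. The lower bounds hold for all adaptive randomized algorithms, even without noise. We then taper the window so that it vanishes to order $\beta$ at the edge of the ellipse, and determine the order of the answer for every $\beta\ge0$ and $0<r\le P^{-1/4}$. Its exponent equals $2$ up to $\beta=1/3$ and decreases to $3/2$ at $\beta=1$. For $\beta>1$ it drops to $1$, provided that terminals may also be placed around the map.

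## I. Introduction

An A2A path loss map predicts the attenuation between any two locations of an area. Vehicles and other devices can use it to plan links that nobody has measured. Since the number of links is quadratic in the number of pixels, such maps are practical only if a small set of links determines the others.

Tomographic models promise this saving. They express the shadowing of a link as the inner product of a window with a spatial loss field (SLF), which has one unknown per pixel. Because the window is never known exactly, Gutierrez-Estevez, Kasparick, Cavalcante and Stańczak [1] let it vary, for each link, in an $\ell_2$-ball of radius $r$ around the normalized elliptical model. They analyze the convergence of an online algorithm to stationary points, and they report small mean squared errors from about one percent of the links.

A device, however, depends on the accuracy of its own link. We study whether the saving in [1] can be extended to a guarantee for each link, with an error comparable to the model mismatch. For the window used in [1], small $r$ and large maps, no algorithm can achieve this. We also determine how smooth the edge of a tapered window must be for $O(P)$ measurements to suffice again.

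### A. Prior Art

The SLF and the elliptical window go back to [2], [3]. Worst-case guarantees for channel gain maps were recently obtained in [4], for fixed transmitters and a prior that bounds local variation. That work does not treat the tomographic model.

The closest results concern misspecified linear regression. For any matrix with $P$ columns, $O(P)$ well-chosen rows give a mean squared error within a constant factor of the best fit [5]. In the uniform norm, $O(P)$ rows amplify the model error by at most $O(\sqrt P)$ [6]; see also [7]. Du et al. [8], Lattimore, Szepesvári and Weisz [7], and Woodruff and Yasuda [9] show that a much smaller factor can require far more rows. Their matrices are constructed for that purpose, so these bounds say nothing about a prescribed physical model.

For a prescribed matrix, [7] relates the question to norming sets, which are sets of rows that control all other rows. The size of such sets has been studied in depth for trigonometric polynomials; see [10] and its references. We know of no earlier superlinear lower bound for the elliptical model.

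Our reduction from learning to hidden perturbations follows [7], [8]. Our upper bounds use the parabolic scaling familiar from curvelets [11] and a standard Littlewood–Paley type telescoping sum. The main new ingredient is a field that one Fresnel ellipse detects and all sufficiently different ellipses nearly miss.

### B. Contributions

Let $m^*$ be the least number of measurements that predicts all links to within $A$ times the model error, in the worst case. Sect. III gives the precise definition. The wavelength is fixed and at most one pixel, and $P\to\infty$.

1. For the normalized elliptical window, we prove $m^*=\Theta(\min\{P^2,P^{3/2}r^{-8}\})$ for every sufficiently large constant $A$, uniformly in $0<r\le1$.

2. For the same window, we prove $m^*=(1-o(1))T$ whenever $r>0$, $1\le A=o(P^{1/40})$ and $rA^3=o(P^{-1/16})$. In this range the model saves only a vanishing fraction of the measurements.

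3. For windows tapered to order $\beta$, a sufficiently large constant $A$, and $0<r\le P^{-1/4}$, we prove $m^*=\Theta(P^{\gamma(\beta)})$, where
$$
\gamma(\beta)=\begin{cases}2,&0\le\beta\le1/3,\\[2pt] \dfrac{5+\beta}{2+2\beta},&1/3\le\beta\le1,\\[6pt] 1,&\beta>1.\end{cases}\tag{1}
$$

4. All upper bounds are attained by a fixed set of links and a convex program. For $\beta\le1$ the terminals lie in the map. For $\beta>1$ some may lie outside it.

### C. Paper structure

Sect. II collects notation and known facts, and Sect. III states the problem. Sect. IV constructs the measurement sets and the estimator. Sect. V proves the lower bounds and ends with the main theorem.

## II. Mathematical Preliminaries

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le CY$, and $X\asymp Y$ if the inequality holds in both directions. Constants may depend on the wavelength $\eta$ and the order $\beta$, and in Sect. V on a parameter $\tau$. Subscripts indicate further dependence. Norms, inner products and convolutions of functions are taken on $\mathbb Z^2$, and $\mathbf 1_p$ is the indicator of $p$.

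**Fact 1** (Remez inequality [12]). If $F\neq0$ is a real polynomial of degree at most four and $U$ is a compact interval of positive length, then
$$|\{\alpha\in U:|F(\alpha)|\le\lambda\}|\le4|U|\,\big(\lambda/\max_U|F|\big)^{1/4}.$$

**Fact 2** (Planar flatness theorem [13]). If a planar convex body contains no point of $\mathbb Z^2$, then there is $k\in\mathbb Z^2\setminus\{0\}$ such that $\langle k,\cdot\rangle$ varies by less than $3$ on the body.

**Fact 3** (Barycentric spanners [14]). Every finite nonempty set $Z\subset\mathbb R^4$ contains at most five points such that each point of $Z$ is an affine combination of them with coefficients in $[-1,1]$.

Fact 3 follows from Cramer's rule, applied to a simplex of maximal volume in the affine hull of $Z$.

## III. System Model and Problem Statement

The map is $\mathcal G=\{1,\dots,n\}^2$, and $P=n^2$. A *field* is a function $f:\mathbb Z^2\to\mathbb R$ that vanishes outside $\mathcal G$. A *link* is a pair $e=\{x,y\}$ of distinct lattice points, with length $L_e=|x-y|$. Let $\mathcal M$ be the set of the $T$ links with both ends in $\mathcal G$. Let $\mathcal E\supset\mathcal M$ be the set of all links of length at most $2n$.

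Fix $0<\eta\le1$. The Fresnel ellipse of $e$ is $\{p:|p-x|+|p-y|\le L_e+\eta/2\}$. Its semi-axes are
$$a_e=\frac{L_e}2+\frac\eta4\asymp L_e,\qquad b_e=\Big(\frac{\eta L_e}4+\frac{\eta^2}{16}\Big)^{1/2}\asymp\sqrt{L_e}.$$
Fix an order of the ends of each link. The *frame of $e$* is the positively oriented orthonormal frame with origin $(x+y)/2$ and first axis along $y-x$. For $p=(p_1,p_2)$ in this frame, put
$$Q_e(p)=p_1^2/a_e^2+p_2^2/b_e^2,\qquad \ell_e=1-Q_e.$$
The nominal window of order $\beta\ge0$ is
$$
w_e(p)=L_e^{-1/2}\psi(\ell_e(p)),\qquad \psi(u)=\begin{cases}u^\beta,&u\ge0,\\0,&u<0,\end{cases}\tag{2}
$$
with $0^0=1$. For $\beta=0$ this is exactly the normalized elliptical model used in [1]. For $\beta=1/2$, the profile is that of the three-dimensional Fresnel ellipsoid projected onto the plane. Counting lattice points in the ellipse gives
$$\|w_e\|_1\asymp L_e,\qquad\|w_e\|_2^2\asymp\sqrt{L_e}.\tag{3}$$

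As in the constraint sets of [1], the true window $\tilde w_e$ of each link may be any vector with $\|\tilde w_e-w_e\|_2\le r$. The shadowing is $s_e=\langle\tilde w_e,f\rangle$, where $f$ is the SLF. The possible pairs $(f,s)$ are exactly those with
$$(\forall e\in\mathcal E)\quad|s_e-\langle w_e,f\rangle|\le r\|f\|_2.\tag{4}$$
Necessity is the Cauchy–Schwarz inequality. For sufficiency, perturb each window in the direction of $f$. We call such pairs *admissible*. Even if $f$ is known, an unmeasured link is uncertain by $r\|f\|_2$, so this is the natural unit of error.

**Definition 1** (Robust learner). A learner knows $n,\eta,\beta,r$. It queries at most $m$ links of $\mathcal E$, possibly adaptively and at random, and observes their shadowing exactly. It is *$A$-robust* if, for every admissible pair, its output $\hat s$ satisfies
$$\max_{e\in\mathcal M}|\hat s_e-s_e|\le A\,r\|f\|_2$$
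with probability at least $2/3$. The least $m$ for which such a learner exists is $m^*=m^*(P,r,A)$.

Clearly $m^*\le T$. Allowing queries outside $\mathcal M$ only strengthens the lower bounds. Throughout, $A\ge1$ and $0<r\le1$.

## IV. Robust Path Loss Learning

For a finite set $\mathcal S\subset\mathcal E$, write $|f|_{\mathcal S}=\max_{e\in\mathcal S}|\langle w_e,f\rangle|$. We seek small sets $\mathcal S$ such that, for all fields $f$,
$$\max_{e\in\mathcal M}|\langle w_e,f\rangle|\le C\big(|f|_{\mathcal S}+r\|f\|_2\big).\tag{5}$$

### A. Grouping the links

We first control single pixels. For each pixel, choose a horizontal and a vertical neighbor in $\mathcal G$, and put the three links joining these three points into a set $\mathcal S_0$. Since $\sqrt2+\eta/2<2$, each of these windows is supported on its two ends. It takes equal values of order one there. The three pairwise sums determine the pixel, so
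$$|\mathcal S_0|\le3P,\qquad\|f\|_\infty\lesssim|f|_{\mathcal S_0}.\tag{6}$$

Next, let $L\le2n$ be a power of two, and consider the links with $L\le L_e<2L$. Choose $O(\sqrt L)$ reference directions, and assign each link to one within angle $L^{-1/2}$ of $y-x$. Divide the coordinate along that direction by $L$, and the perpendicular coordinate by $\sqrt L$. The rescaled ends of a link then form a point $z\in\mathbb R^4$.

For $0<\delta\le1$, a *$\delta$-class* consists of the links with the same scale $L$, the same reference direction, and $z$ in the same cube of a grid of side $\delta$. The number of classes containing a link whose ellipse meets $\mathcal G$ is
$$O\big(\sqrt L\cdot n^2L^{-3/2}\cdot\delta^{-4}\big)=O(n^2L^{-1}\delta^{-4}).\tag{7}$$

Let $\zeta$ and $\omega$ be the rescaled vectors $y-x$ and $p-(x+y)/2$. On the convex hull of a class, $1/2\le\zeta_1\le2$ and $|\zeta_2|\le2$. With $\rho=L_e/L=(\zeta_1^2+\zeta_2^2/L)^{1/2}$, we have
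$$
Q_e(p)=\frac{(\omega_1\zeta_1+\omega_2\zeta_2/L)^2}{\rho^2\big(\rho/2+\eta/(4L)\big)^2}+\frac{(\zeta_1\omega_2-\zeta_2\omega_1)^2}{\rho^2\big(\eta\rho/4+\eta^2/(16L)\big)}.\tag{8}
$$
Hence $Q_e(p)\asymp|\omega|^2$, and windows vanish unless $\omega$ is bounded. For bounded $\omega$, the derivatives of $Q_e$ and $\rho$ in $(\zeta,\omega)$ of any fixed order are bounded uniformly in $L$.

We need to count pixels in layers that can be thinner than a pixel. The classical Poisson summation method suffices.

**Lemma 1.** For every link and every $\lambda\ge1/L_e$, at most $O(\lambda L_e^{3/2})$ lattice points satisfy $|\ell_e(p)|\le\lambda$.

*Proof.* For $\lambda\ge1$ these points lie in an ellipse of area $O(\lambda a_eb_e)$ with semi-axes $\gtrsim1$, and the claim follows.

Let $\lambda<1$. Fix a Schwartz function $\Phi\ge0$ with compactly supported Fourier transform and $\Phi\ge1$ on the disk of radius two. Set
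$$F(X)=\lambda^{-1}\int_{|u|=1}\Phi((X-u)/\lambda)\,du.$$
Then $F\ge1$ where $|1-|X|^2|\le\lambda$. By the decay of the Fourier transform of arc length, $|\hat F(k)|\lesssim\lambda(1+|k|)^{-1/2}$. Moreover, $\hat F$ vanishes for $|k|>C/\lambda$.

Apply Poisson summation to $p\mapsto F(p_1/a_e,p_2/b_e)$. The count is at most a constant times
$$\lambda a_eb_e\Big(1+\sum_{k\in\mathbb Z^2,\ 0<|k|_*\le C/\lambda}|k|_*^{-1/2}\Big),$$
where $|k|_*=|(a_ek_1,b_ek_2)|$, with components taken along the axes of $e$. There are $O(R^2/(a_eb_e)+R/b_e)$ nonzero lattice vectors with $|k|_*\le R$. Summing over dyadic $R$ bounds the inner sum by $O((\lambda L_e)^{-3/2}+(\lambda L_e)^{-1/2})=O(1)$. ∎

### B. Addressing windows with $\beta\le1$

**Lemma 2.** Let $\beta\le1$ and $1/L\le\delta\le1$. Among the links of $\mathcal M$ in a $\delta$-class, there are at most five links $e_i$ such that each link $e\in\mathcal M$ of the class satisfies
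$$w_e=\sum_ic_iw_{e_i}+v,\qquad|c_i|\le1,\quad\|v\|_1\lesssim L\delta^{1+\beta},\quad\|v\|_\infty\lesssim L^{-1/2}.$$

*Proof.* Choose the links and coefficients by applying Fact 3 to the points $z$. The bound on $\|v\|_\infty$ is immediate. For $\|v\|_1$, only lattice points $p$ with bounded $\omega$ matter. By (8), $\ell(p)$ varies by at most $C\delta$ over the convex hull of the class. There are three cases.

- If $\ell_e(p)<-2C\delta$, then $v(p)=0$.
- If $|\ell_e(p)|\le2C\delta$, then $|v(p)|\lesssim L^{-1/2}\delta^\beta$.
- If $\ell_e(p)>2C\delta$, the window at $p$ is a smooth function of $z$ on the hull. The coefficients reproduce affine functions, so Taylor's formula gives $|v(p)|\lesssim L^{-1/2}\delta^2\ell_e(p)^{\beta-2}$. For $\beta=1$ it gives $|v(p)|\lesssim L^{-1/2}\delta^2$.

By Lemma 1, the second case contributes $O(L\delta^{1+\beta})$. For $\beta<1$, the third contributes $O(L\delta^2\sum_{i\ge0}(2^i\delta)^{\beta-1})=O(L\delta^{1+\beta})$. For $\beta=1$, it contributes $O(L\delta^2)$. ∎

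### C. Addressing windows with $\beta>1$

For smoother windows, the interpolation error can itself be written as a small combination of shorter links. Classes of constant size then suffice.

**Lemma 3.** Let $\beta>1$. There is a constant $\delta>0$ with the following property. If $\mathcal S$ contains $\mathcal S_0$ and one link of $\mathcal E$ from each $\delta$-class having a link of $\mathcal E$ whose ellipse meets $\mathcal G$, then
$$Y:=\max_{e\in\mathcal E}|\langle w_e,f\rangle|\lesssim|f|_{\mathcal S}\quad\text{for every field }f.$$

*Proof.* Assume $Y>0$. Let $e$ attain the maximum, let $L$ be its scale, and let $e_0\in\mathcal S$ represent its class. Put $v_0=w_e-w_{e_0}$. Since $\psi$ is Lipschitz on $(-\infty,1]$, (8) gives $\|v_0\|_1\lesssim\delta L$.

Let $0<\kappa\le1/4$, set $L_j=\kappa^jL$, and let $J\ge0$ be the number of indices $j\ge1$ with $L_j\ge4$. For $1\le j\le J$, let $d_j$ be a lattice point nearest to $L_j/2$ times the unit reference direction. Let $\varphi_j$ be the window of $\{-d_j,d_j\}$, normalized to have sum one.

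Each $\varphi_j$ is even and nonnegative, and its support has rescaled radius $O(\kappa^{j/2})$. All lattice translates of its link belong to $\mathcal E$, so (3) gives $\|\varphi_j*f\|_\infty\lesssim Y/L_j$. Define $v_j=v_{j-1}-\varphi_j*v_{j-1}$. Telescoping yields
$$|\langle v_0,f\rangle|\lesssim Y\sum_{j=1}^J\frac{\|v_{j-1}\|_1}{L_j}+\|v_J\|_1\|f\|_\infty.\tag{9}$$

Put $\beta'=\min\{\beta,2\}$ and $\mu=(1+\beta')/2>1$. We claim that, with a constant independent of $\kappa$ and $\delta$,
$$\|v_j\|_1\lesssim2^jL\min\{\delta,\kappa^{(j-1)\mu}\},\qquad0\le j\le J.\tag{10}$$
Each step at most doubles the $\ell_1$-norm. This gives the first bound, and also the second when $j\le1$.

For $j\ge2$, write $\nabla_d^2v=v(\cdot+d)-2v+v(\cdot-d)$. Evenness gives $v-\varphi_j*v=-\frac12\sum_d\varphi_j(d)\nabla_d^2v$. Since convolutions commute, we may apply steps $j-1$ and $j$ first. It therefore suffices to prove
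$$\|\nabla_d^2\nabla_{d'}^2w\|_1\lesssim L\varepsilon^{1+\beta'}$$
for $w\in\{w_e,w_{e_0}\}$, where $\varepsilon=\kappa^{(j-1)/2}\in[L^{-1/2},1]$ and $d,d'$ have rescaled size $O(\varepsilon)$.

For a suitable $C$, this fourth difference vanishes where $\ell<-C\varepsilon$. It is $O(L^{-1/2}\varepsilon^{\beta'})$ where $|\ell|\le C\varepsilon$. Where $\ell>C\varepsilon$, it is $O(L^{-1/2}\varepsilon^4\ell^{\beta'-4})$ by (8). Summing over dyadic layers with Lemma 1 proves (10).

Now fix $\kappa$ with $2\kappa^{\mu-1}\le1/2$. Since $L<4\kappa^{-J-1}$, (10) gives $\|v_J\|_1\lesssim1$. The sum in (9) is at most a constant times
$$\sum_{j\ge1}(2/\kappa)^j\min\{\delta,\kappa^{(j-2)\mu}\},$$
which tends to zero with $\delta$ by dominated convergence. For a small constant $\delta$ we obtain $Y\le|f|_{\mathcal S}+Y/2+O(\|f\|_\infty)$, and (6) finishes the proof. ∎

### D. Algorithmic Solution and Complexity

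The learner measures the links of a set $\mathcal S$ satisfying (5), solves the convex problem
$$\hat f\in\arg\min_g\ \max_{e\in\mathcal S}|s_e-\langle w_e,g\rangle|+r\|g\|_2,\tag{11}$$
and outputs $\hat s_e=\langle w_e,\hat f\rangle$.

**Proposition 1.** There is $A_0=A_0(\eta,\beta)$ such that, for $A\ge A_0$:

(i) if $\beta=0$, then $m^*\lesssim\min\{P^2,P^{3/2}r^{-8}\}$;

(ii) for every $\beta\ge0$, $m^*\lesssim P^{\gamma(\beta)}$.

*Proof.* The objective in (11) is at most $2r\|f\|_2$ at $f$, and hence also at $\hat f$. Thus $|f-\hat f|_{\mathcal S}+r\|f-\hat f\|_2\le4r\|f\|_2$. By (4) and (5), the learner is $(4C+1)$-robust. It remains to choose $\mathcal S$, which always includes $\mathcal S_0$. We also use $m^*\le T$.

(i) At each scale take the links of Lemma 2 with $\delta=\max\{1/L,r^2/\sqrt L\}$. If $\delta=1/L$, then $|\langle v,f\rangle|\lesssim\|f\|_\infty$. Otherwise $\|v\|_2^2\le\|v\|_1\|v\|_\infty\lesssim r^2$. In both cases (5) follows, using (6). By (7), $|\mathcal S|\lesssim\sum_Ln^2Lr^{-8}\lesssim n^3r^{-8}$.

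(ii) For $\beta\le1$, use Lemma 2 with $\delta=L^{-1/(1+\beta)}$. Then $\|v\|_1\lesssim1$, so (5) holds, and
$$|\mathcal S|\lesssim\sum_Ln^2L^{4/(1+\beta)-1}\lesssim n^{1+4/(1+\beta)}=P^{(5+\beta)/(2+2\beta)}.$$
For $\beta>1$, Lemma 3 gives (5) with $|\mathcal S|\lesssim\sum_Ln^2/L\lesssim P$. ∎

## V. Lower Bound Analysis

We construct fields that change one link substantially and change all dissimilar links by no more than the model error. We first show why this suffices, and then develop the geometry needed for the construction.

### A. Hidden links

**Definition 2** (Hidden link). Let $A'>1$. A link $e$ is *$A'$-hidden outside* $\mathcal N(e)\subset\mathcal E$ if there is a field $g_e$ with
$$\|g_e\|_2\le1/r,\qquad\langle w_e,g_e\rangle=A',\qquad(\forall e'\in\mathcal E\setminus\mathcal N(e))\ \ |\langle w_{e'},g_e\rangle|\le1.$$

**Lemma 4.** Suppose that every link $e$ of a set $\mathcal H\subset\mathcal M$ is $A'$-hidden outside $\mathcal N(e)$.

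(i) If $A'=4A$ and no link belongs to more than $R$ of the sets $\mathcal N(e)$, then $m^*\ge|\mathcal H|/(3R)$.

(ii) If $A'=4AJ$ for an integer $1\le J\le|\mathcal H|$, and $\mathcal N(e)=\{e\}$ for all $e\in\mathcal H$, then $m^*\ge3^{-1/J}|\mathcal H|$.

*Proof.* Fix any field $f_0$ with $\|f_0\|_2=2/r$, and put $s^0_e=\langle w_e,f_0\rangle$. If $\|g\|_2\le1/r$, then $1\le r\|f_0+g\|_2\le3$. Hence $(f_0+g,s^0+u)$ is admissible whenever $|u_{e'}-\langle w_{e'},g\rangle|\le1$ for all $e'$. On such a pair, a successful output has error at most $3A$. Consider an $A$-robust learner with budget $m$.

(i) Take $g=\pm g_e$. Let $u_{e'}=\langle w_{e'},g\rangle$ on $\mathcal N(e)$, and $u_{e'}=0$ elsewhere. The two values of $s_e$ differ by $8A$, so no output succeeds for both signs.

Let $\pi_e$ be the probability that the learner queries $\mathcal N(e)$ when run on $s^0$. If it does not, the same random seed produces the same output for both signs. The two success probabilities thus sum to at most $1+\pi_e$, so $\pi_e\ge1/3$. Finally, $\sum_{e\in\mathcal H}\pi_e\le Rm$.

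(ii) We may assume $m\le|\mathcal H|$. Choose distinct links $e_1,\dots,e_J$ uniformly from $\mathcal H$, and independent uniform signs $\sigma_i$. Take
$$g=J^{-1}\sum_i\sigma_ig_{e_i},\qquad u=4A\sum_i\sigma_i\mathbf 1_{e_i}.$$
The resulting pair is admissible. Given any history, the chosen links not yet found are uniform among the unqueried links of $\mathcal H$. All $J$ are therefore queried with probability at most $\binom mJ/\binom{|\mathcal H|}J\le(m/|\mathcal H|)^J$.

If one is missed, its sign is independent of the observations, and the learner succeeds with conditional probability at most $1/2$. Thus $\frac23\le\frac12+\frac12(m/|\mathcal H|)^J$. ∎

### B. Geometry of long links

Fix $0<\tau\le1/20$, and let $n$ be large. Let $\mathcal M_\tau$ consist of the links of $\mathcal M$ of length at least $\tau n$ whose ends are at distance at least $\tau n$ from the boundary of $[1,n]^2$. Then $|\mathcal M_\tau|\ge(1-9\tau)T$.

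**Lemma 5.** Let $e$ be uniform in $\mathcal M_\tau$, and let $\chi$ be $O(1/n)$-Lipschitz on $[\tau n/2,2n]$. Consider a rectangle centered at $0$, with fixed side lengths $h_1,h_2$, whose first side makes angle $\chi(L_e)$ with $e$. Its expected number of nonzero lattice points is
$$O\big(h_1h_2+(h_1^2+h_2^2)/n\big).$$

*Proof.* We may assume $h_1\ge h_2$. Each displacement $d=y-x$ has probability $O(n^{-2})$. The angle $\arg d+\chi(|d|)$ varies by $O(1/n)$ on the unit square centered at $d$. Computing areas in polar coordinates shows that it falls in a given arc of length $\alpha$ with probability $O(\alpha+1/n)$.

A lattice vector $k\ne0$ lies in the rectangle only if $|k|\le h_1$ and this angle is within $O(h_2/|k|)$ of $\arg k$, modulo $\pi$. Summing $O(h_2/|k|+1/n)$ over these vectors proves the claim. ∎

For $e=\{x,y\}\in\mathcal M_\tau$, we work in the frame of $e$ and write $a=a_e$, $b=b_e$. Consider the boundary arc
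$$\Gamma(\xi)=\big(a\xi,\ b\sqrt{1-\xi^2}\big),\qquad\xi\in I=[-1/2,1/2].$$
As a graph, it has slope $O(n^{-1/2})$ and second derivative $O(n^{-3/2})$. For $e'\in\mathcal E$, write $L'=L_{e'}$ and
$$q=\ell_{e'}\circ\Gamma,\qquad D=D(e,e')=\min\{1,\max_I|q|\}.$$
Let $B_e(\Delta)$ be the set of vectors whose components along and across $e$ have size at most $\Delta n$ and $\Delta\sqrt n$, respectively.

**Lemma 6.** The following hold.

(i) $I$ splits into $O(1)$ intervals on which $q$ is monotone.

(ii) If $D>0$, $0<\lambda\le3$ and $0\le\theta\le1/4$, then $|\{\xi\in I:|q(\xi)|\le\lambda\}|\lesssim(L'/n)(\lambda/D)^\theta$.

(iii) There are constants $D_0\in(0,1)$ and $C_0$ with the following property. If $D\le D_0$, then $L'\ge L_e/2$, and the ends of $e'$ can be labeled so that $x'-x,\ y'-y\in B_e(C_0D)$.

*Proof.* (i) The substitution $\xi=2\alpha/(1+\alpha^2)$, $|\alpha|\le2-\sqrt3$, is increasing and bi-Lipschitz. It turns $q$ into $F(\alpha)/(1+\alpha^2)^2$, where $F$ is a polynomial of degree at most four.

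(ii) Let $U$ be the smallest interval containing $\{\xi\in I:q(\xi)\ge-3\}$. We may assume $|U|>0$. Its endpoints are mapped into $\{Q_{e'}\le4\}$, so $|U|\le4a_{e'}/a\lesssim L'/n$. This proves the case $\theta=0$.

Either $U=I$, or $q=-3$ at an endpoint of $U$. In both cases $\max_U|q|\ge D$. Fact 1 applied to $F$ gives the case $\theta=1/4$. The other cases follow from these two.

(iii) In the coordinates $X=(p_1/a,p_2/b)$, write $Q_{e'}=(X-X_0)^\top M(X-X_0)$, and set $\mu=\operatorname{Tr}(M)/2$. On the unit circle,
$$Q_{e'}-1=(\mu+X_0^\top MX_0-1)-2\langle MX_0,X\rangle+X^\top(M-\mu I_2)X.$$
These three terms have frequencies $0$, $1$ and $2$. The maximum over a fixed arc is a norm on trigonometric polynomials of degree at most two. Hence $\mu+X_0^\top MX_0-1$, $MX_0$ and $M-\mu I_2$ are all $O(D)$.

Since $L'\le2n$, we have $\mu\ge\sqrt{\det M}=ab/(a_{e'}b_{e'})\gtrsim1$. For small $D$, it follows that $X_0=O(D)$ and $M=I_2+O(D)$. In particular, the two centers differ by a vector of $B_e(O(D))$.

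Let $d=(y'-x')/2$ and $\Lambda=\operatorname{diag}(a,b)$. Then $\Lambda M^{-1}\Lambda=b_{e'}^2I_2+dd^\top$. Comparing entries gives
$$d_1^2-d_2^2=L_e^2/4+O(Dn^2),\qquad d_1d_2=O(Dn^{3/2}).$$
For small $D$ we get $|d_1|\ge L_e/4$, then $d_2=O(D\sqrt n)$, and finally $|d_1|=L_e/2+O(Dn)$. ∎

### C. Construction of the fields

For $\beta<1$ we place pairs of pixels with opposite signs along the arc, one just inside the ellipse and one just outside. The two pixels of a pair can be far apart along the arc. This lets the layer containing them be much thinner than a pixel.

**Lemma 7.** Let $\beta<1$ and $\theta=\min\{1/4,(1-\beta)/2\}$. There is a constant $K$ such that the following holds for large $n$ and $K/n\le\delta\le n^{-2/5}$. For all but a fraction $\tau$ of the links $e\in\mathcal M_\tau$, there is a field $g$ with values in $\{0,\pm1\}$ such that
$$\|g\|_2^2\lesssim\delta n^{3/2},\qquad\langle w_e,g\rangle\gtrsim n\delta^{1+\beta},$$
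and, for every $e'\in\mathcal E$ with $D>0$,
$$|\langle w_{e'},g\rangle|\lesssim1+n\delta^{1+\beta}(\delta/D)^\theta.\tag{12}$$

*Proof.* *Choice of the pixels.* Let $H$ be a large constant. Put $t=\delta\sqrt n$, $h=H/t$ and $N=\lceil n/h\rceil$. Divide $I$ into $N$ disjoint intervals $I_j$ of equal length, with midpoints $\xi_j$. Define the inner and outer cells
$$\mathcal C_j^\pm=\{\Gamma(\xi)\mp(0,\sigma):\xi\in I_j,\ t/2\le\sigma\le t\}.$$
Their extent along $e$ is $a/N\ge\tau h/4$.

Each cell contains the rectangle centered at $\Gamma(\xi_j)\mp(0,3t/4)$ with a side of length $\tau h/8$ parallel to the tangent at $\xi_j$, and with other side $t/8$. Indeed, the tilt adds only $O(tn^{-1/2})=o(h)$ to its extent along $e$. Over this extent the arc deviates from its tangent by $O(h^2n^{-3/2})=O(H^2K^{-3}t)$. This is at most $t/8$ when $K$ is large in terms of $H$.

If either rectangle has no lattice point, Fact 2 gives a nonzero lattice vector in a parallel rectangle centered at $0$, with sides $O(1/h)$ and $O(1/t)$. The angle between the tangent and $e$ is an $O(n^{-3/2})$-Lipschitz function of $L_e$. By Lemma 5, for each $j$ this event has probability
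$$O\big(1/H+(h^{-2}+t^{-2})/n\big)=O(1/H+1/K^2)+o(1).$$
Choose $H$, and then $K$, so that this is at most $\tau/2$.

By Markov's inequality, for all but a fraction $\tau$ of the links, at least $N/2$ indices $j$ have lattice points $p_j^\pm\in\mathcal C_j^\pm$. Summing over these indices, set
$$g=\sum_j\big(\mathbf 1_{p_j^+}-\mathbf 1_{p_j^-}\big).$$
The points are within $O(\sqrt n)$ of the segment $[x,y]$, so they belong to $\mathcal G$. We have $N\asymp\delta n^{3/2}$, $\ell_e(p_j^+)\gtrsim\delta$ and $\ell_e(p_j^-)<0$. This proves the first two estimates.

*Effect on another link.* Put $\varepsilon=t/b_{e'}$. If $\varepsilon>1$, then (3) gives $|\langle w_{e'},g\rangle|\lesssim L'\lesssim t^2=n\delta^2$. This implies (12), since $\beta+\theta<1$.

Suppose that $\varepsilon\le1$. The function $\sqrt{Q_{e'}}$ is $1/b_{e'}$-Lipschitz. Let $p$ be within distance $t$ of $\Gamma(\xi)$. If $q(\xi)<-3$, both points lie outside the ellipse of $e'$. Otherwise $|\ell_{e'}(p)-q(\xi)|\le5\varepsilon$. Consequently,
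$$|\psi(\ell_{e'}(p))-\psi(q(\xi))|\lesssim\Omega(q(\xi)),$$
where $\Omega(u)=\varepsilon\max\{\varepsilon,|u|\}^{\beta-1}$ for $|u|\le3$, and $\Omega(u)=0$ otherwise. To see this, bound both values by $O(\varepsilon^\beta)$ when $|q|\le10\varepsilon$, and use the mean value theorem when $|q|>10\varepsilon$.

Both $\Omega$ and $\psi$ have total variation at most two on $(-\infty,1]$. By Lemma 6(i), $\Omega\circ q$ and $\psi\circ q$ have total variation $O(1)$. The parameters of $p_j^+$ and $p_j^-$ lie in the same interval $I_j$. Comparing sums with integrals therefore gives
$$\sum_j\big|\psi(\ell_{e'}(p_j^+))-\psi(\ell_{e'}(p_j^-))\big|\lesssim1+N\int_I\Omega(q(\xi))\,d\xi.$$
By Lemma 6(ii), the integral is at most a constant times
$$\frac{L'}n\sum_{i\ge0}\varepsilon(2^i\varepsilon)^{\beta-1}\Big(\frac{2^i\varepsilon}D\Big)^\theta\lesssim\frac{L'}n\,\varepsilon^{\beta+\theta}D^{-\theta}.$$
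Multiplying by $L'^{-1/2}$ and using $\varepsilon\asymp t/\sqrt{L'}$, we obtain
$$|\langle w_{e'},g\rangle|\lesssim1+\frac Nn\,L'^{(1-\beta-\theta)/2}\,t^{\beta+\theta}D^{-\theta}.$$
The exponent of $L'$ is positive and $L'\le2n$, so (12) follows. ∎

At $\beta=1$, a single layer affects short links as much as it affects $e$. We therefore add layers of many thicknesses. Their effects on $e$ accumulate, while their effects on any dissimilar link are bounded by geometric series.

**Lemma 8.** Let $\beta=1$ and $r\le n^{-1/2}$, and fix $A'>1$. There is a constant $t_*=t_*(A')$ such that, for large $n$, every $e\in\mathcal M_\tau$ is $A'$-hidden outside $\{e':D(e,e')<t_*/\sqrt n\}$.

*Proof.* Let $t_*\ge16$ be a power of two, and let $n$ be large in terms of $t_*$. The implicit constants below do not depend on $t_*$. Choose a lattice unit vector $d$ whose second component in the frame of $e$ is at least $1/\sqrt2$.

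For each power of two $t\in[16,t_*]$, let $Z_t$ be the set of lattice points $\Gamma(\xi)-(0,\sigma)$ with $\xi\in I$ and $t/4\le\sigma\le t/2$. This strip has thickness at least four and slope $o(1)$. Hence $|Z_t|\asymp nt$, and an interval $U\subset I$ carries $O(t(n|U|+1))$ of its points. Set
$$g_t=t^{-2}\sum_{p\in Z_t}\big(\mathbf 1_p-3\cdot\mathbf 1_{p+td}+3\cdot\mathbf 1_{p+2td}-\mathbf 1_{p+3td}\big).$$
This is a field with $\|g_t\|_\infty\le8t^{-2}$ and $\|g_t\|_2\lesssim\sqrt n\,t^{-3/2}$. In each group of four points, only $p$ lies in the ellipse of $e$, and $\ell_e(p)\gtrsim t/\sqrt n$. Thus $\langle w_e,g_t\rangle\gtrsim1$.

Let $e'\in\mathcal E$ satisfy $D\ge t_*/\sqrt n$, and put $\varepsilon=t/b_{e'}$. By (3),
$$|\langle w_{e'},g_t\rangle|\lesssim L'/t^2\lesssim\varepsilon^{-2}.\tag{13}$$
Now suppose $\varepsilon\le1/100$. Third differences annihilate the quadratic $\ell_{e'}$, so a group contributes only if $\ell_{e'}$ takes both signs on it. Its points are within $4t$ of $\Gamma(\xi)$. The Lipschitz bound on $\sqrt{Q_{e'}}$ then shows that $|q(\xi)|$ and the four values of $|\ell_{e'}|$ are at most $20\varepsilon$. By Lemma 6(i) and (ii),
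$$|\langle w_{e'},g_t\rangle|\lesssim t^{-2}\cdot\frac{\varepsilon}{\sqrt{L'}}\cdot t\big(L'(\varepsilon/D)^{1/4}+1\big)\lesssim(\varepsilon/D)^{1/4},\tag{14}$$
where we used $1/L'\lesssim\varepsilon^2$.

Let $g=\sum_tg_t$. By (13), the terms with $\varepsilon>1/100$ contribute $O(1)$ to $\langle w_{e'},g\rangle$. By (14), the others contribute $O((\min\{1,t_*/b_{e'}\}/D)^{1/4})$. This is $O(1)$ if $D>D_0$. It is also $O(1)$ if $D\le D_0$, because then $b_{e'}\gtrsim\sqrt n$ by Lemma 6(iii).

Finally, $\|g\|_2\lesssim\sqrt n\le1/r$ and $\langle w_e,g\rangle\gtrsim\log(t_*/8)$. Taking $t_*$ large and rescaling $g$ proves the lemma. ∎

### D. The number of links

We can now combine the constructions with Lemma 4 and Proposition 1.

**Theorem 1.** Fix $0<\eta\le1$ and $\beta\ge0$, let $A_0$ be as in Proposition 1, and let $P=n^2\to\infty$.

(i) If $\beta=0$ and $A\ge A_0$ is fixed, then, uniformly in $0<r\le1$,
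$$m^*\asymp_A\min\{P^2,\ P^{3/2}r^{-8}\}.$$

(ii) If $A\ge A_0$ is fixed, then $m^*\asymp_AP^{\gamma(\beta)}$ uniformly in $0<r\le P^{-1/4}$, with $\gamma$ as in (1).

(iii) If $\beta=0$, $r>0$, $1\le A=o(P^{1/40})$ and $rA^3=o(P^{-1/16})$, then $m^*=(1-o(1))T$. The same holds if $\beta<1/3$, $A\ge1$ is fixed, and $0<r\le P^{-1/4}$.

*Proof.* The upper bounds are Proposition 1 and $m^*\le T$. We prove the lower bounds, treating $\beta\le1$ first. Take $A'=4A$ for (i) and (ii). For (iii), take $A'=4AJ$ with a fixed integer $J\ge1$.

*Most links are hidden.* If $\beta<1$, choose a large constant $C_1$ and set
$$
\delta=C_1\max\Big\{\Big(\frac{A'}n\Big)^{\frac1{1+\beta}},\ \Big(\frac{A'^2r^2}{\sqrt n}\Big)^{\frac1{1+2\beta}}\Big\},\qquad\Delta=C_1A'^{1/\theta}\delta.\tag{15}
$$
Under each set of hypotheses, $K/n\le\delta\le\Delta\le n^{-2/5}$ for large $n$. Rescale the field of Lemma 7 so that $\langle w_e,g_e\rangle=A'$. The factor is $O(A'/(n\delta^{1+\beta}))$. Therefore
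$$\|g_e\|_2^2\lesssim\frac{A'^2}{\sqrt n\,\delta^{1+2\beta}}\le\frac1{C_1r^2},$$
and (12) gives $|\langle w_{e'},g_e\rangle|\lesssim C_1^{-1}+C_1^{-\theta}$ whenever $D\ge\Delta$. For large $C_1$, all but a fraction $\tau$ of the links of $\mathcal M_\tau$ are thus $A'$-hidden outside
$$\mathcal N(e)=\{e'\in\mathcal E:D(e,e')<\Delta\}.$$
If $\beta=1$, Lemma 8 gives the same conclusion with $\Delta=t_*/\sqrt n$.

*The sets $\mathcal N(e)$ overlap little.* Suppose $e'\in\mathcal N(e)\cap\mathcal N(\tilde e)$, where $e=\{x,y\}$. By Lemma 6(iii), the directions of the three links differ by $O(\Delta/\sqrt n)$ modulo $\pi$. Hence $B_{\tilde e}(C_0\Delta)\subset B_e(O(\Delta))$. For a constant $C_2\ge C_0$, the ends of $\tilde e$ then lie in $x+B_e(C_2\Delta)$ and $y+B_e(C_2\Delta)$.

Let $\nu_e$ be the number of nonzero lattice points in $B_e(C_2\Delta)$. By Lemma 5, its mean over $\mathcal M_\tau$ is $O(\Delta^2n^{3/2})$. Let $\mathcal H$ consist of the hidden links for which $\nu_e$ is at most $1/\tau$ times this mean. Markov's inequality gives
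$$|\mathcal H|\ge(1-11\tau)T,\qquad(\forall e\in\mathcal H)\ \ \nu_e\lesssim\Delta^2n^{3/2}.\tag{16}$$
No link belongs to more than $\max_{e\in\mathcal H}(1+\nu_e)^2$ of the sets $\mathcal N(e)$ with $e\in\mathcal H$. Taking $A'=4A$ and $\tau=1/20$, Lemma 4(i) yields
$$m^*\gtrsim\min\{n^4,\ n\Delta^{-4}\}.\tag{17}$$

(i) Here $\Delta\lesssim_A\max\{1/n,r^2/\sqrt n\}$. Thus (17) gives $m^*\gtrsim_A\min\{n^4,n^3r^{-8}\}$.

(ii) For $\beta\le1$ and $r\le n^{-1/2}$ we have $\Delta\lesssim_An^{-1/(1+\beta)}$, because $3/(2+4\beta)\ge1/(1+\beta)$. Thus (17) gives $m^*\gtrsim_AP^{\gamma(\beta)}$.

For $\beta>1$, use (3) to choose an integer length, depending only on $A,\eta,\beta$, at which $\|w_e\|_2\ge4A$. Let $\mathcal H$ be the set of horizontal links of that length whose ellipses lie in $[1,n]^2$. Then $|\mathcal H|\asymp P$. The field $g_e=4Aw_e/\|w_e\|_2^2$ has norm at most one, and $|\langle w_{e'},g_e\rangle|\le L_{e'}^{-1/2}\|g_e\|_1$. So $e$ is $4A$-hidden outside the links of length $O_A(1)$ whose ellipses meet its own. Lemma 4(i), with $R=O_A(1)$, gives $m^*\gtrsim_AP$.

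(iii) For $\beta=0$ we have $\theta=1/4$, and (15) gives
$$\Delta\lesssim_J\max\{A^5/n,\ A^6r^2/\sqrt n\}=o(n^{-3/4}).$$
For $\beta<1/3$, fixed $A$ and $r\le n^{-1/2}$, we likewise have $\Delta\lesssim_{A,J}n^{-1/(1+\beta)}=o(n^{-3/4})$.

By (16), the integer $\nu_e$ vanishes for all $e\in\mathcal H$ once $n$ is large. Lemma 6(iii) then gives $\mathcal N(e)=\{e\}$. By Lemma 4(ii),
$$\liminf_{P\to\infty}\ m^*/T\ge3^{-1/J}(1-11\tau).$$
Letting $J\to\infty$ and $\tau\to0$ completes the proof. ∎

The background $f_0$ in Lemma 4 can be a multiple of any nonzero field, such as an actual city map. The hard fields differ from it in $O_A(\sqrt P)$ pixels for fixed $A$, so a sparsity prior that allows this many extra pixels does not remove the lower bounds. The proof does use the freedom in (4): each window varies independently in its ball, and no sign or block structure is imposed on the field.

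## VI. Conclusions

We have determined the order of the number of measurements needed for per-link guarantees under the window uncertainty model of [1]. With the normalized elliptical window and a mismatch radius $0<r=o(P^{-1/16})$, bounded error amplification requires almost every link. For small radii, tapering first reduces the exponent beyond $\beta=1/3$. It gives a linear number of measurements exactly when $\beta>1$, if terminals may be placed around the map.

These are asymptotic worst-case results, and they are compatible with the average errors reported in [1]. We have not optimized the constants, and we do not claim that the amplification exponent $1/40$ in Theorem 1(iii) is best possible.
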